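# Rank-Based Variational Annealing and the Closest Gaussian to a Log-Concave Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural variational annealing with fitness shaping updates a search distribution $q$ from the ranks of $\ell-\omega\log q$, where $\ell$ is the objective and $\omega$ the temperature. We identify what it optimizes under truncation selection. In the limit of large batches and small steps, a single Gaussian decreases an asymmetric $L^1$ distance to the Gibbs measure, minimized over a scale factor. Our main result describes the landscape of such distances. For every log-concave target, in every dimension and without symmetry or smoothness, the total variation distance has exactly one stationary point in the Gaussian family, its global minimum. The same holds for the Jensen–Shannon divergence and for Rényi divergences of order in $(0,1)$. It also holds for the rank-based objective, among Gaussians that give the support of the target more mass than the selected fraction. As a consequence, with large batches and small steps, the algorithm follows the optimal Gaussian of every concave objective under geometric cooling. The admissible cooling rate is not explicit, but depends only on the dimension, the selected fraction, the accuracy and the initial overlap. At low temperature, the same rate works for mixtures started near distinct, locally concave modes, provided the weights stay bounded below.

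## 1 Introduction

Let $\ell:\mathbb R^d\to[-\infty,\infty)$ be a black-box objective. The value $-\infty$ encodes constraints. Natural variational annealing (NVA; Le Minh et al., 2025) searches for the modes of $\ell$ by fitting a Gaussian mixture $q$ to the Gibbs measure $g_\omega\propto e^{\ell/\omega}$ while the temperature $\omega$ decreases. Its basic form follows the natural gradient of $\mathrm{KL}(q\,\|\,g_\omega)$.

Its fitness-shaped form, FS-NVA-GM, keeps only the ranks of the sampled values of $\ell-\omega\log q$, as evolution strategies do (Wierstra et al., 2014; Ollivier et al., 2017). Le Minh et al. count it among their best-performing variants. However, ranking removes the variational objective, so it is unclear what the algorithm converges to. They also report having no general rule for how slowly to cool.

Existing analyses do not answer these questions. Without the entropy term, truncation selection improves a quantile of the objective (Akimoto and Ollivier, 2013), and recent convergence results treat quadratic objectives or neighborhoods of a local optimum (Kimura and Akimoto, 2026; Gissler, 2026). Results with an entropy term use function values instead of ranks (Le Minh et al., 2026; arXiv:2612.39859). Wang et al. (2018) also rank density ratios, and interpret each step as the gradient of an $f$-divergence that changes from step to step.

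We will see that truncation selection has a fixed objective, of total variation type. This leads to a basic problem of variational inference:

$$\min_{\mu,\Sigma}\ \mathrm{TV}\big(\mathcal N(\mu,\Sigma),p\big),\qquad p\text{ log-concave}.\tag{P}$$

For the reverse KL divergence, the analogous problem is convex in $(\mu,\Sigma^{1/2})$ (Challis and Barber, 2013), and this underlies the convergence theory of Gaussian variational inference (Lambert et al., 2022). Total variation is bounded and has no such convexity. To our knowledge, it was not known whether (P) has a unique solution, or whether it can have spurious local minima.

**Contributions.**

1. *A variational principle.* For any target, the single-Gaussian flow with truncation selection increases the error of the best statistical test between the Gaussian and the target (Theorem 2.1).
2. *A unique stationary point.* For log-concave targets, we prove a concavity theorem for a class of overlap functionals (Theorem 3.1). We deduce that (P) has exactly one stationary point (Theorem 3.2 and Corollary 3.3). The rank-based flow converges to its own unique optimum from every start with positive testing error, and this optimum solves (P) up to a factor independent of the dimension (Theorem 3.4).
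3. *An annealing schedule that does not depend on the objective.* With large finite batches, one geometric schedule works for all concave objectives with a given initial overlap. It also works for small total variation perturbations of their Gibbs measures, and for cold mixtures with weights bounded below that start near distinct, locally concave modes (Theorem 4.1).

**Outline.** Section 2 derives the variational principle, Section 3 studies its landscape, and Section 4 treats annealing. All proofs are in the appendices.

## 2 A variational principle for fitness shaping

Throughout, $\eta\in(0,1)$ is the selected fraction. Gaussians are nondegenerate, measures are identified with their densities, and $\mathrm{TV}(q,p)=\frac12\|q-p\|_1$. A *scaled Gaussian* is a positive multiple of a Gaussian density.

### 2.1 The algorithm and its flow

Let $q_\Lambda=\sum_{k=1}^K\pi_kq_k$ be the search mixture. With truncation utilities, FS-NVA-GM updates a component $\mathcal N(\mu,S^{-1})$ as follows. It draws $B$ points from the component and keeps the $B_0=\lfloor\eta B+1/2\rfloor$ points with the largest values of $\ell-\omega\log q_\Lambda$. We break ties at random. Let $\hat m$ and $\hat P$ be the averages of $x-\mu$ and $(x-\mu)(x-\mu)^T$ over the kept points. With learning rate $\rho$, the update is

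$$S_+=S-\rho\,(S\hat PS-S),\qquad \mu_+=\mu+\rho\,S_+^{-1}S\,\hat m.\tag{1}$$

It commutes with invertible affine changes of coordinates.

Consider now one Gaussian $q=\mathcal N(\mu,\Sigma)$ and a measurable target $p\ge0$. A *selection* for $(q,p)$ is a measurable function $a:\mathbb R^d\to[0,1]$ with $\int aq=\eta$ such that, for some *threshold* $s\ge0$,

$$a=1\text{ a.e. on }\{p>sq\},\qquad a=0\text{ a.e. on }\{p<sq\}.\tag{2}$$

Its *velocity* is

$$v_a=\Big(\frac1\eta\int (x-\mu)\,aq,\ \ \frac1\eta\int(x-\mu)(x-\mu)^Taq-\Sigma\Big).$$

An *FS flow* for $p$ is a locally absolutely continuous curve $\theta_t=(\mu_t,\Sigma_t)$ such that, for almost every $t$, $\dot\theta_t$ is the velocity of a selection for $(q_t,p)$. For $p=g_\omega$, this is the limit of (1) as $B\to\infty$ and $\rho\to0$. A *rest point* is a Gaussian that has a selection with zero velocity.

We measure velocities in the Fisher metric

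$$\|\dot\theta\|^2=\dot\mu^T\Sigma^{-1}\dot\mu+\tfrac12\operatorname{tr}\big((\Sigma^{-1}\dot\Sigma)^2\big).$$

### 2.2 The objective

For a probability density $p$, define

$$\beta(q,p)=\inf\Big\{\int(1-a)p:\ 0\le a\le1,\ \int aq=\eta\Big\}.$$

This is the smallest type II error of a level-$\eta$ test of $q$ against $p$. It is positive exactly when $q(p>0)>\eta$. In particular, it is positive for every $q$ when $p=g_\omega$ and $\ell$ is finite.

For a scaled Gaussian $\tilde q$, define

$$J(\tilde q)=\int\min(\tilde q,p)-\eta\int\tilde q,\qquad \mathcal E(\tilde q)=\eta\int(\tilde q-p)_++(1-\eta)\int(p-\tilde q)_+.$$

Then $J=1-\eta-\mathcal E$. If $\tilde q$ has mass one, $\mathcal E(\tilde q)=\mathrm{TV}(\tilde q,p)$.

**Theorem 2.1 (Variational principle).** *Let $p$ be any probability density.*

*(i) We have $\beta(q,p)=\max_{s\ge0}J(sq)$. The optimal tests $a$ are the selections, and the optimal $s$ are their thresholds.*

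*(ii) If the threshold $s$ is unique and $\beta(\cdot,p)$ is differentiable at $q$, its natural gradient is $\eta s\,v_a$.*

*(iii) Along every FS flow, for almost every $t$,*
$$\frac{d}{dt}\beta(q_t,p)\ge\eta\,\beta(q_t,p)\,\|\dot\theta_t\|^2.$$

*(iv) For every $b>0$, the set $\{q:\beta(q,p)\ge b\}$ is compact in the Gaussian family.*

Part (i) is the Neyman–Pearson lemma in dual form. The proof of the theorem is in Appendix A. By (iii) and (iv), at fixed temperature a flow started with $\beta>0$ can neither collapse nor diverge, however irregular $\ell$ is.

## 3 Gaussian approximation of log-concave densities

The variational principle leaves open the possibility of suboptimal rest points. We now exclude them for log-concave targets. The proof moves between different divergences, so we treat a class of them together.

### 3.1 Overlap functionals

A *profile* is a function $G=e^\gamma$ on $\mathbb R$ such that $\gamma$ is concave, nondecreasing and $1$-Lipschitz, and $G(t)\le Ce^{\alpha t}$ for some $C$ and some $\alpha\in(0,1)$. The *overlap* of a scaled Gaussian $\tilde q$ with $p$ is

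$$H(\tilde q)=\int h,\qquad h=p\,G\big(\log(\tilde q/p)\big),$$

where $h=0$ on $\{p=0\}$. For probability densities, the main examples are:

| Divergence | Profile $G(t)$ | Value of the divergence |
|---|---|---|
| Total variation | $\min(e^t,1)$ | $1-H$ |
| Rényi, order $\alpha\in(0,1)$ | $e^{\alpha t}$ | $\log H/(\alpha-1)$ |
| Jensen–Shannon | $e^t\log(1+e^{-t})+\log(1+e^t)$ | $\log2-H/2$ |

The third profile is the convolution of the first with the log-concave function $1/(1+e^{-t})$, so it is log-concave. It satisfies $0<G'<G$ and $G(t)\le Ce^{t/2}$.

We call $\tilde q=e^c\mathcal N(\mu,\Sigma)$ *stationary with slope $\sigma$* if there is a measurable function $a$, with $a(x)$ a supergradient of $\gamma$ at $\log(\tilde q/p)(x)$ wherever $p(x)>0$, such that

$$\int ah=\sigma H(\tilde q),\qquad\int(x-\mu)\,ah=0,\qquad\int\big((x-\mu)(x-\mu)^T-\Sigma\big)\,ah=0.\tag{3}$$

Where $H$ is differentiable, this says that its gradient in $(\mu,\Sigma)$ vanishes and that $\partial_c\log H=\sigma$. In general, every local maximizer at fixed mass is stationary (Appendix D).

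### 3.2 Concavity and uniqueness

**Theorem 3.1 (Concavity).** *Let $p$ be a log-concave density and $G$ a profile. For every $\Sigma\succ0$, every symmetric $M$ and all $c,c'\in\mathbb R$, the function*
$$t\longmapsto\log\sup_{\mu}H\Big(e^{c+tc'}\,\mathcal N\big(\mu,\Sigma^{1/2}e^{tM}\Sigma^{1/2}\big)\Big)$$
*is concave.*

**Theorem 3.2 (Stationary points are strict global optima).** *Let $p$ be a log-concave density and $G$ a profile. If $\tilde q_0$ is stationary with slope $\sigma\in(0,1)$, then every scaled Gaussian $\tilde q$ satisfies*
$$H(\tilde q)\le H(\tilde q_0)\left(\frac{\int\tilde q}{\int\tilde q_0}\right)^{\sigma}.$$
*The inequality is strict if $\int\tilde q=\int\tilde q_0$ and $\tilde q\ne\tilde q_0$.*

**Corollary 3.3.** *Let $p$ be a log-concave density. Each divergence in the table has exactly one stationary point among Gaussian probability densities, and this point is its global minimizer.*

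The proofs are in Appendices B to D. Some assumption on $p$ is needed, since a target with two distant modes can have a locally optimal Gaussian at each. For Rényi divergences and mixture targets, see arXiv:2612.45843.

**Relation to the Gaussian (B)-theorem.** Cordero-Erausquin, Fradelizi and Maurey (2004) proved that the Gaussian measure of $e^{tM}D$ is log-concave in $t$ for every symmetric convex set $D$. Cordero-Erausquin and Rotem (2023) extended this to a class of rotation-invariant measures. Artstein-Avidan and Katzin (2018) linked such inequalities to the uniqueness of ellipsoids of maximal intersection with a symmetric body.

We use the method of the first paper: write Bochner's formula, then bound its Hessian term by a Poincaré inequality. That method needs only a centered measure, which optimizing over $\mu$ provides. It applies directly to the Rényi profile, for which $h$ is strongly log-concave.

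For total variation, $h=\min(\tilde q,p)$ may have no curvature outside the selected set. The new ingredient is a Poincaré inequality between two different measures. For smooth data, in coordinates where $\Sigma=I$, it reads

$$\inf_{r\in\mathbb R}\int(f-r)^2\,ah\ \le\ \int|\nabla f|^2\,h.$$

We obtain it from the inequality of Brascamp and Lieb (1976) for a third measure, whose profile is the antiderivative of $G$. Repeating this step gives the strict concavity needed for uniqueness.

### 3.3 Global convergence of the rank-based flow

**Theorem 3.4.** *Let $\ell$ be concave with $0<\int e^{\ell}<\infty$, let $\omega>0$, and let $p=g_\omega$.*

*(i) There is exactly one rest point with $\beta>0$. It is the unique maximizer $q^*(p)=\mathcal N(\mu^*,\Sigma^*)$ of $\beta(\cdot,p)$. Every FS flow on $[0,\infty)$ with $\beta(q_0,p)>0$ converges to it.*

*(ii) With the minimum taken over all Gaussians,*
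$$\mathrm{TV}(q^*(p),p)\le\frac{\min_q\mathrm{TV}(q,p)}{\min(\eta,1-\eta)}.$$

*(iii) We have $\ell(\mu^*)\ge\sup\ell-\frac32d\,\omega$. Moreover, there is $r=r(d,\eta)>0$ such that $\ell(x)\ge\sup\ell-2d\,\omega$ whenever $|(\Sigma^*)^{-1/2}(x-\mu^*)|\le r$.*

The proof is in Appendix D. Part (ii) gives a precise sense in which fitness shaping adds robustness, because it fails for the unshaped objective. To see this, take $p\propto\exp(-x^2/2-L(|x|-R)_+)$ on $\mathbb R$. For large $R$, this density is close to $\mathcal N(0,1)$ in total variation, uniformly in $L$. As $L\to\infty$, the reverse KL divergence is at least of order $L$ for variances bounded below, but only $\log L+O(1)$ for $\mathcal N(0,L^{-2})$. The KL-optimal variance therefore tends to zero, and the total variation error tends to one.

## 4 Annealing with a universal schedule

We return to the stochastic update (1). Write $q_{k,t}=\mathcal N(\mu_{k,t},\Sigma_{k,t})$ for component $k$ at iteration $t$. Given concave functions $\ell_k$, let $p_{k,t}$ be the density proportional to $e^{\ell_k/\omega_t}$.

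**Theorem 4.1.** *Fix $d,\eta$ and $b,\varepsilon>0$. There are constants $\delta,\tau,C>0$, depending only on these four numbers, with the following property. Run (1) with $0<\rho\le\delta$ and temperatures satisfying*
$$e^{-\delta\rho}\,\omega_t\le\omega_{t+1}\le\omega_t,$$
*in either of two settings.*

*(a) One component. The function $\ell_1$ is concave with $0<\int e^{\ell_1}<\infty$, and $\|g_{\omega_t}-p_{1,t}\|_1\le\delta$ for all $t$. This includes $\ell=\ell_1$.*

*(b) $K$ components. There are disjoint closed balls $U_1,\dots,U_K$. On each $U_k$, the objective $\ell$ is finite, continuous and concave, with a unique maximizer at the center $\xi_k$. Elsewhere $\ell$ is only measurable. Put $\ell_k=\ell$ on $U_k$ and $\ell_k=-\infty$ outside. The mixture weights may depend arbitrarily on the past but stay above some $\pi_{\min}>0$. The initial temperature is below a positive bound depending on $\ell$, the balls, $\pi_{\min}$ and $(d,\eta,b,\varepsilon)$.*

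*Suppose that $\beta(q_{k,0},p_{k,0})\ge b$ for every $k$. Then, for every $T$, with probability at least $1-CKTe^{-B/C}$, the precision matrices stay positive definite up to time $T$, and*
$$\mathrm{TV}\big(q_{k,t},q^*(p_{k,t})\big)\le\varepsilon,\qquad \ell_k(\mu_{k,t})\ge\sup\ell_k-2d\,\omega_t$$
*for all $k$ and all $\tau/\rho\le t\le T$.*

The proof is in Appendix E. Taking $\omega_t=\omega_0e^{-\delta\rho t}$ gives linear convergence in objective value over any horizon $T$, with a batch size of order $\log(KT)$. No smoothness constant or condition number enters the rate. Setting (a) allows hard constraints, and its perturbations may be discontinuous and have arbitrarily many local modes.

In setting (b), the modes may be local or global, flat or nonsmooth. Suppose that $\ell$ is $C^2$ near $\xi_k$ with a negative definite Hessian. Laplace's method and Theorem 3.4(ii) then place component $k$ within $\varepsilon+o(1)$ of $\mathcal N(\xi_k,\omega_t(-\nabla^2\ell(\xi_k))^{-1})$ in total variation, as $\omega_t\to0$.

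## 5 Conclusion

With truncation selection, fitness-shaped variational annealing remains a variational method, with an $L^1$ distance in place of the KL divergence. For log-concave targets, its objective has a single rest point with positive testing error, and total variation itself has a single stationary Gaussian.

Three questions remain open here. The constants in Theorem 4.1 come from compactness, and we do not prove that they are polynomial in $d$. The variational principle uses truncation selection and does not cover the CMA-ES utilities used in the experiments of Le Minh et al. (2025). Finally, the mixture result concerns modes that have already been located; it says nothing about their discovery or about the limits of the weights.

## References

- Akimoto, Y. and Ollivier, Y. (2013). Objective improvement in information-geometric optimization. *Foundations of Genetic Algorithms XII*.
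- Artstein-Avidan, S. and Katzin, D. (2018). Isotropic measures and maximizing ellipsoids: between John and Loewner. *Proc. Amer. Math. Soc.*, 146.
- Aubin, J.-P. and Cellina, A. (1984). *Differential Inclusions*. Springer.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22.
- Challis, E. and Barber, D. (2013). Gaussian Kullback–Leibler approximate inference. *JMLR*, 14.
- Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214.
- Cordero-Erausquin, D. and Rotem, L. (2023). Improved log-concavity for rotationally invariant measures of symmetric convex sets. *Ann. Probab.*, 51.
- Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.*, 4.
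- Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*.
- Gissler, A. (2026). Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.
- Kimura, R. and Akimoto, Y. (2026). Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523.
- Lambert, M., Chewi, S., Bach, F., Bonnabel, S. and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.
- Le Minh, T., Arbel, J., Möllenhoff, T., Khan, M. E. and Forbes, F. (2025). Natural variational annealing for multimodal optimization. arXiv:2501.04667.
- Le Minh, T., Arbel, J., Forbes, F. and Nguyen, H. D. (2026). A variational framework for modal estimation. arXiv:2602.17956.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.
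- Ollivier, Y., Arnold, L., Auger, A. and Hansen, N. (2017). Information-geometric optimization algorithms. *JMLR*, 18.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34.
- Wang, D., Liu, H. and Liu, Q. (2018). Variational inference with tail-adaptive $f$-divergence. *NeurIPS*.
- Wierstra, D., Schaul, T., Glasmachers, T., Sun, Y., Peters, J. and Schmidhuber, J. (2014). Natural evolution strategies. *JMLR*, 15.
- A stochastic optimization perspective on evolution strategies. arXiv:2612.39859.
- Optimal Gaussian approximations can jump in Rényi variational inference. arXiv:2612.45843.

# Appendices

We use the following standard facts about log-concave densities.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** Log-concave densities are bounded. In dimension one, the density is at most the reciprocal of the standard deviation (Lovász and Vempala, 2007).
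- **(F3)** The log-concave densities whose mean lies in a compact set, and whose covariance lies in a compact set of positive definite matrices, form a compact subset of $L^1$. This follows from tightness, uniform moment bounds and Proposition 2 of Cule and Samworth (2010).
- **(F4)** If $p$ is log-concave on $\mathbb R^d$, the variance of $\log p$ under $p$ is at most $d$ (Fradelizi et al., 2016).

## A The variational principle

*Proof of Theorem 2.1.* For any Gaussian $q'$, any $s\ge0$ and any $0\le a\le1$, the bound $\min(sq',p)\le a\,sq'+(1-a)p$ gives

$$J(sq')\le\int(1-a)p+s\int(a-\eta)q'.\tag{4}$$

Equality holds exactly when (2) holds for $q'$. A selection always exists: take for $s$ an upper $\eta$-quantile of $p/q$ under $q$, and take $a$ constant on $\{p=sq\}$. Applying (4) with $q'=q$ proves (i).

Since $0\le\beta=J(sq)\le\min(s,1-\eta s)$, every threshold satisfies $\beta\le s\le1/\eta$. Part (i) then gives

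$$|\beta(q,p)-\beta(q',p')|\le\|p-p'\|_1+\eta^{-1}\|q-q'\|_1.\tag{5}$$

Let $a$ be a selection at $q$, and let $s'$ be a threshold at a nearby Gaussian $q'$. In coordinates where $q=\mathcal N(0,I)$, the derivative of $\log q$ in the direction $\dot\theta$ is $\dot\mu\cdot x+\frac12(x^T\dot\Sigma x-\operatorname{tr}\dot\Sigma)$. Hence (4) becomes

$$\beta(q',p)\le\beta(q,p)+s'\eta\,\langle v_a,\theta'-\theta\rangle+O(|\theta'-\theta|^2),\tag{6}$$

with the Fisher inner product at $q$. If the threshold at $q$ is unique, then $s'\to s$ as $q'\to q$, and (ii) follows.

Along a flow, $\beta(q_t,p)$ is locally absolutely continuous by (5). Apply (6) with $\theta=\theta_t$ and $\theta'=\theta_{t-u}$, use $s'\ge\beta(q',p)$, and let $u\downarrow0$. This proves (iii).

Finally, suppose that $q_n$ leaves every compact set. Along a subsequence, there are sets $E_n$ with

$$q_n(E_n)\to0,\qquad p(E_n)\to1.\tag{7}$$

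If the mean or the covariance is unbounded, take slowly growing balls. Otherwise an eigenvalue tends to zero, and we take complements of thin slabs. Thus $\beta(q_n,p)\to0$ along this subsequence, which with (5) proves (iv). ∎

**Lemma A.1.** *Suppose that $q_n\to q$, that $p_n\to p$ locally in measure, and that $a_n$ is a selection for $(q_n,p_n)$. Then a subsequence of the velocities $v_{a_n}$ converges to the velocity of a selection for $(q,p)$.*

*Proof.* Pass to a subsequence along which $p_n\to p$ almost everywhere, the thresholds converge to some $s\in[0,\infty]$, and $a_n\to a$ weak-$*$ in $L^\infty$. Then $\int aq=\eta$ and (2) holds. The value $s=\infty$ would force $a=0$, so $s$ is finite. The first two moments of $a_nq_n$ converge to those of $aq$. ∎

For a probability density $p$, the selections form a convex set by Theorem 2.1(i). The set of velocities is therefore convex, compact and upper semicontinuous in $q$.

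## B The second variation of the overlap

Call $(p,G)$ *regular* if the following hold for some $\epsilon>0$:

- $p=e^{-V}$, where $V$ is smooth and $\nabla^2V\succeq\epsilon I$ (we do not normalize $p$);
- $\gamma=\log G$ is smooth and concave, $\epsilon\le\gamma'\le1-\epsilon$, and all higher derivatives of $\gamma$ are bounded.

In this appendix, $(p,G)$ is regular. The overlap is invariant under affine changes of coordinates applied to both $p$ and $\tilde q$, so we take $\tilde q=e^c\mathcal N(0,I)$. Put

$$\phi=\log(\tilde q/p),\qquad a=\gamma'(\phi),\qquad k=-\gamma''(\phi)\ge0,$$

and define the measures

$$\nu_0=G(\phi)p=h,\qquad\nu_1=G'(\phi)p=ah,\qquad\nu_2=G''(\phi)p=(a^2-k)h.$$

The last one is signed. Since $h\le C\tilde q^{\alpha}$, all three have Gaussian tails, and $H$ is smooth in $(\mu,\Sigma,c)$.

Write $\nu(f)=\int f\,d\nu$ and $\operatorname{Var}_\nu(f)=\inf_r\nu(|f-r|^2)$, also for vector-valued $f$. The measures are not normalized. Test functions $f$ are smooth, and $f$ and $\nabla f$ have polynomial growth. Define

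$$\mathcal Q(f)=\nu_2(f^2)-\nu_1(f)^2/H.$$

**Lemma B.1.** *With the infimum taken over smooth, compactly supported vector fields $X$,*
$$\mathcal Q(f)\le\nu_1(|\nabla f|^2)-\inf_X\Big\{\nu_1(|\nabla f-X|^2)+\nu_0(\|\nabla X\|_F^2)\Big\}.\tag{8}$$

*Proof.* The potential $U=-\log h=V-\gamma(\phi)$ satisfies

$$\nabla^2U=(1-a)\nabla^2V+aI+k\,\nabla\phi\,\nabla\phi^T.\tag{9}$$

Let $L=\Delta-\nabla U\cdot\nabla$. The functions $L\psi$ with $\psi\in C_c^\infty$ are dense among the mean-zero functions of $L^2(\nu_0)$. Indeed, if $w$ is orthogonal to all of them, then $Lw=0$, so $w$ is smooth and $\nu_0(\chi^2|\nabla w|^2)\le4\nu_0(w^2|\nabla\chi|^2)$ for every cutoff $\chi$. Letting $\chi$ tend to $1$ shows that $w$ is constant.

For smooth $w\in L^2(\nu_0)$, this density and Bochner's formula give

$$\begin{aligned}\operatorname{Var}_{\nu_0}(w)&=\sup_\psi\ \nu_0\big(-2wL\psi-(L\psi)^2\big)\\&=\sup_{X=\nabla\psi}\nu_0\big(2\nabla w\cdot X-X^T\nabla^2U\,X-\|\nabla X\|_F^2\big).\end{aligned}$$

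Take $w=af$, so that $\nabla w=a\nabla f-kf\nabla\phi$. With $y=\nabla\phi\cdot X$, equation (9) gives

$$\begin{aligned}2\nabla w\cdot X-X^T\nabla^2U\,X&\le a\big(2\nabla f\cdot X-|X|^2\big)-k(2fy+y^2)\\&\le a\big(|\nabla f|^2-|\nabla f-X|^2\big)+kf^2.\end{aligned}$$

Since $\operatorname{Var}_{\nu_0}(af)-\nu_0(kf^2)=\mathcal Q(f)$, this proves (8). ∎

Let $\bar a=\nu_1(1)/H$, let $\bar x=\nu_1(x)/\nu_1(1)$, and put

$$\Gamma=\frac1H\,\nu_1\big((x-\bar x)(x-\bar x)^T\big),\qquad\kappa=1-\|\Gamma\|_{\mathrm{op}}.$$

**Lemma B.2.** *We have $0\le\kappa\le1$, and*
$$\operatorname{Var}_{\nu_1}(f)\le(1-\kappa/8)\,\nu_0(|\nabla f|^2),\tag{10}$$
$$\mathcal Q(f)\le\nu_1(|\nabla f|^2)-\Big(\frac12+\frac\kappa{32}\Big)\operatorname{Var}_{\nu_1}(\nabla f).\tag{11}$$

*Proof.* Let $\hat G(t)=\int_{-\infty}^tG$ and $\hat\gamma=\log\hat G$. The ratio

$$\frac{\hat G(t)}{G(t)}=\int_0^\infty e^{\gamma(t-u)-\gamma(t)}\,du$$

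is nondecreasing in $t$ and lies in $[1/(1-\epsilon),1/\epsilon]$. Hence $\hat\gamma'=G/\hat G$ is nonincreasing and lies in $[\epsilon,1-\epsilon]$. The identity $\hat\gamma''=\hat\gamma'(\gamma'-\hat\gamma')$ bounds the higher derivatives. So $(p,\hat G)$ is regular. For this pair, the roles of $\nu_1$ and $\nu_2$ are played by $\nu_0$ and $\nu_1$.

*Step 1: the Poincaré inequality.* Apply (8) to $\hat G$ and to $f-\nu_0(f)/H$, and drop the infimum. This gives

$$\mathcal D(f):=\nu_0(|\nabla f|^2)-\operatorname{Var}_{\nu_1}(f)\ge0.$$

Linear functions $f$ show that $\kappa\ge0$.

*Step 2: feeding it back.* Suppose that $\operatorname{Var}_{\nu_1}(f)\le\vartheta\,\nu_0(|\nabla f|^2)$ for all test functions. Apply this to each coordinate of $X$. The expression in braces in (8) is then at least

$$\operatorname{Var}_{\nu_1}(\nabla f-X)+\frac1\vartheta\operatorname{Var}_{\nu_1}(X)\ \ge\ \frac{1}{1+\vartheta}\operatorname{Var}_{\nu_1}(\nabla f).\tag{12}$$

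By Step 1, we may take $\vartheta=1$. Thus, for every regular pair,

$$\mathcal Q(f)\le\nu_1(|\nabla f|^2)-\tfrac12\operatorname{Var}_{\nu_1}(\nabla f).$$

*Step 3: improving the constant.* Apply the last inequality to $\hat G$ and to $f-\nu_0(f)/H$. With $v=\nu_0(\nabla f)/H$, it gives

$$\nu_0(|\nabla f-v|^2)\le2\,\mathcal D(f).$$

In particular, $\mathcal D(f-v\cdot x)\le2\mathcal D(f)$. Since $\mathcal D$ is a nonnegative quadratic form, $\sqrt{\mathcal D}$ is a seminorm, and

$$\kappa H|v|^2\le H\,(|v|^2-v^T\Gamma v)=\mathcal D(v\cdot x)\le(1+\sqrt2)^2\,\mathcal D(f)\le6\,\mathcal D(f).$$

Therefore

$$\kappa\,\nu_0(|\nabla f|^2)=\kappa H|v|^2+\kappa\,\nu_0(|\nabla f-v|^2)\le8\,\mathcal D(f),$$

which is (10). Using $\vartheta=1-\kappa/8$ in (12) gives (11). ∎

Write $F(\mu,\Sigma,c)=\log H(e^c\mathcal N(\mu,\Sigma))$.

**Lemma B.3.** *For fixed $(\Sigma,c)$, the function $F$ is strongly concave in $\mu$. For $u\in\mathbb R^d$, symmetric $M$ and $c'\in\mathbb R$, the function $\Psi(t)=F(tu,e^{tM},c+tc')$ satisfies*
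$$\Psi'(0)=\bar a\,c'+\bar a\,\bar x\cdot u+\tfrac12\big\langle M,\ \Gamma+\bar a\,\bar x\bar x^T-\bar aI\big\rangle,\tag{13}$$
$$\Psi''(0)\le\frac{\bar a}2\,|M\bar x|^2-\frac\kappa{32}\operatorname{tr}(M\Gamma M).\tag{14}$$

*Proof.* View $U=-\log h$ as a function of $(x,\mu)$. As in (9), its Hessian in the direction $(x',\mu')$ is at least $\epsilon^2|x'|^2+\epsilon|x'-\mu'|^2$. So $U-\epsilon'|\mu|^2$ is jointly convex for some $\epsilon'>0$, and (F1) gives strong concavity in $\mu$.

Along the given curve, the first two derivatives of $\log\tilde q$ at $t=0$ are

$$f=c'+u\cdot x+\tfrac12(x^TMx-\operatorname{tr}M),\qquad f_2=-|u|^2-2u\cdot Mx-\tfrac12|Mx|^2.$$

Hence $H\Psi'(0)=\nu_1(f)$, which is (13), and $H\Psi''(0)=\mathcal Q(f)+\nu_1(f_2)$. Now $\nabla f=u+Mx$, so

$$|\nabla f|^2+f_2=\tfrac12|Mx|^2,\qquad\operatorname{Var}_{\nu_1}(\nabla f)=H\operatorname{tr}(M\Gamma M).$$

Also $\nu_1(|Mx|^2)=H\operatorname{tr}(M\Gamma M)+H\bar a|M\bar x|^2$. Substituting these identities in (11) gives (14). ∎

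The velocity $u$ of the mean has cancelled from (14). At an optimal mean we have $\bar x=0$, so the right side of (14) is nonpositive.

## C Proofs of Theorems 3.1 and 3.2

### C.1 Approximation

Let $p$ be log-concave and $G=e^\gamma$ a profile. Let $\zeta_n$ be a smooth probability density supported in $[-1/n,1/n]$. For $n\ge3$, set

$$p_n=\big(p*\mathcal N(0,I/n)\big)\,e^{-|x|^2/n},\qquad\gamma_n(t)=(1-2/n)(\gamma*\zeta_n)(t)+t/n.$$

These pairs are regular by (F1). We have $p_n\to p$ in $L^1$ and $\sup p_n\le\sup p$. Moreover $G_n\to G$ locally uniformly, and $G_n(t)\le C'e^{\alpha_nt}$ with $\alpha_n\to\alpha$.

The function $\mathsf G(y,z)=z\,G(\log(y/z))$ is homogeneous of degree one and at most $Cy^\alpha z^{1-\alpha}$. It therefore extends continuously to the closed quadrant. The corresponding functions $\mathsf G_n$ converge to it uniformly on the segment $y+z=1$. For each $\epsilon>0$, it lies within $\epsilon(y+z)$ of a Lipschitz homogeneous function. Consequently,

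$$H_n(\tilde q)\to H(\tilde q)\quad\text{uniformly over scaled Gaussians of bounded mass.}\tag{15}$$

Two properties pass to the limit. First, $F$ is concave in $\mu$, by Lemma B.3. Second, $\mathsf G$ is concave in $y$, because $G_n''\le G_n'$.

Finally, Hölder's inequality gives $H(q)\le C\big(q(E)^\alpha+p(E^c)^{1-\alpha}\big)$ for every set $E$ and every Gaussian $q$. The same bound holds for $e^cq$ with an extra factor $e^{\alpha c}$. By (7),

$$H(e^cq)\to0\quad\text{as $q$ leaves every compact set, locally uniformly in $c$.}\tag{16}$$

### C.2 Proof of Theorem 3.1

Let $\mathcal M$ be the manifold of pairs $y=(\Sigma,c)$, with the metric $\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2+\dot c^2$. It is complete, and its geodesics are the curves in Theorem 3.1. Put $\bar F(y)=\sup_\mu F(\mu,y)$, and define $\bar F_n$ likewise.

By strong concavity and the implicit function theorem, the maximizing mean for $F_n$ is a smooth function of $y$. The second derivative of $\bar F_n$ along a geodesic equals the second derivative of $F_n$ when the mean moves along the tangent line to this maximizer. At the maximizer, $\bar x=0$ by (13). In whitened coordinates, (14) therefore gives

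$$\bar F_n''\le-\frac\kappa{32}\operatorname{tr}(M\Gamma M)\le0.\tag{17}$$

By (15), $\bar F_n\to\bar F$ pointwise, so $\bar F$ is concave along geodesics. ∎

### C.3 Proof of Theorem 3.2

Let $\theta_0=(\mu_0,y_0)$, with $y_0=(\Sigma_0,c_0)$, be the parameters of $\tilde q_0$. Put $F^\sigma=F-\sigma c$ and $F_n^\sigma=F_n-\sigma c$.

**Step 1: $\theta_0$ maximizes $F^\sigma$.** Let $a$ be as in (3), and let $h_0$ be the overlap density at $\tilde q_0$. Concavity of $\gamma$ gives

$$H(\tilde q)\le\int h_0\,(\tilde q/\tilde q_0)^a.$$

Since $h_0\le C\tilde q_0^\alpha$, the right side is smooth near $\theta_0$. By (3), its logarithm has gradient $(0,0,\sigma)$ at $\theta_0$. So, for some $L>0$,

$$F^\sigma(\theta)\le F^\sigma(\theta_0)+L|\theta-\theta_0|^2$$

on a small closed ball around $\theta_0$. Let $\theta_n=(\mu_n,y_n)$ maximize $F_n^\sigma-2L|\theta-\theta_0|^2$ on this ball. By (15), $\theta_n\to\theta_0$, and hence $\nabla F_n^\sigma(\theta_n)\to0$.

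Fix any $(\mu',y')$. Let $y_n(t)$, $0\le t\le1$, be the geodesic from $y_n$ to $y'$. Put $w_n=\nabla_\mu F_n(\theta_n)$, which tends to zero, and

$$\psi_n(t)=\max_\mu\big\{F_n^\sigma(\mu,y_n(t))-w_n\cdot\mu\big\}.$$

The maximizer is unique and smooth in $t$, and it equals $\mu_n$ at $t=0$. Hence $\psi_n'(0)\to0$.

The maximizers are bounded uniformly in $t$ and in large $n$. Indeed, by (15) and (16), the concave function being maximized is smaller on a fixed large sphere than at the origin.

At these maximizers, $H_n$ is bounded below and $\nu_0(|x|^3)$ is bounded above in whitened coordinates. The first-order condition and (13) give $\bar a|\bar x|=O(|w_n|)$. By Jensen's inequality,

$$\bar a|\bar x|^2=(\bar a|\bar x|)^{1/2}(\bar a|\bar x|^3)^{1/2}\le(\bar a|\bar x|)^{1/2}\big(\nu_0(|x|^3)/H_n\big)^{1/2}\to0$$

uniformly in $t$. As in C.2, $\psi_n''$ is a second derivative of $F_n$ along a curve on which the mean moves linearly. So (14) gives $\psi_n''\le o(1)$ uniformly on $[0,1]$.

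It follows that $\psi_n(1)\le\psi_n(0)+o(1)$. In the limit, $F^\sigma(\mu',y')\le F^\sigma(\theta_0)$. This is the inequality of the theorem.

**Step 2: quadratic growth in the covariance.** Define on $\mathcal M$

$$\Phi=\bar F-\sigma c-\tfrac12(c-c_0)^2,$$

and define $\Phi_n$ likewise. By Step 1, $\Phi$ attains its maximum $\Phi_0$ at $y_0$. Put

$$\epsilon=\frac{\min(\sigma,1-\sigma)}8,\qquad\lambda=\frac{\sigma(1-\sigma)}{128},\qquad\mathcal S_n=\{\Phi_n\ge\Phi_0-\epsilon^2/4\}.$$

For large $n$, the set $\mathcal S_n$ contains $y_0$, and it is geodesically convex by (17). By (15) and Step 1,

$$\Phi_n\le\Phi_0-\tfrac12(c-c_0)^2+o(1)$$

uniformly on $\{|c-c_0|\le\epsilon\}$. Hence $\mathcal S_n\subset\{|c-c_0|<\epsilon\}$ and $\sup\Phi_n\to\Phi_0$.

Consider a point of $\mathcal S_n$ where $\|\nabla\Phi_n\|\le\epsilon$. By (13), $|\bar a-\sigma|\le2\epsilon$ and $\|\Gamma-\bar aI\|_F\le2\epsilon$. Thus $\Gamma\succeq(\sigma/2)I$ and $\kappa\ge(1-\sigma)/2$. By (17), the Hessian of $\Phi_n$ at this point is at most $-\lambda$ times the metric.

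Now follow the gradient ascent flow of $\Phi_n$ from a point of $\mathcal S_n$. It stays in $\mathcal S_n$. The gradient norm is nonincreasing by concavity, and it eventually falls below $\epsilon$ because $\Phi_n$ is bounded above. From then on it decays at exponential rate at least $\lambda$.

The flow therefore converges to a nondegenerate critical point $y_n^*$, which is the unique maximizer of $\Phi_n$. From a point where $\|\nabla\Phi_n\|\le\epsilon$, its remaining length is at most $\|\nabla\Phi_n\|/\lambda$. Thus

$$\|\nabla\Phi_n(y)\|\ge\min\{\epsilon,\lambda\operatorname{dist}(y,y_n^*)\}\quad\text{on }\mathcal S_n.$$

Integrating along the flow gives, for $y\in\mathcal S_n$,

$$\Phi_n(y_n^*)-\Phi_n(y)\ge\chi\big(\operatorname{dist}(y,y_n^*)\big),\qquad\chi(r)=\int_0^r\min(\epsilon,\lambda s)\,ds.$$

Taking $y=y_0$ shows that $y_n^*\to y_0$. Passing to the limit, we obtain for every $y\in\mathcal M$

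$$\Phi_0-\Phi(y)\ge\min\big\{\epsilon^2/4,\ \chi(\operatorname{dist}(y,y_0))\big\}.\tag{18}$$

In particular, every maximizer of $H$ with mass $e^{c_0}$ has covariance $\Sigma_0$.

**Step 3: uniqueness of the mean.** Suppose that two such maximizers have means $m-v$ and $m+v$, with $v\ne0$. By concavity in $\mu$, the mean $m+uv$ is optimal for every $|u|\le1$.

Let $Z$ be a standard normal variable and $r>0$. Averaging $\mathcal N(m+rZv,\Sigma_0)$ over $Z$ gives $\mathcal N(m,\Sigma_0+r^2vv^T)$. Since $\mathsf G$ is nonnegative and concave in its first argument, Jensen's inequality yields

$$H\big(e^{c_0}\mathcal N(m,\Sigma_0+r^2vv^T)\big)\ge H(\tilde q_0)\,\mathbb P(|Z|\le1/r).$$

As $r\to0$, the loss in $\log H$ is therefore $O(e^{-1/(2r^2)})$. By (18), it is at least a positive multiple of $r^4$. This contradiction completes the proof. ∎

## D Proofs of Corollary 3.3 and Theorem 3.4

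**First-order conditions.** Consider a smooth curve of scaled Gaussians along which $\log\tilde q$ has derivative $f$, a quadratic polynomial. By dominated convergence, the right derivative of $H$ is $\min_a\int f\,ah$, where $a$ ranges over the measurable choices of supergradients.

These choices form a convex, weak-$*$ compact set, so their moment vectors form a convex compact set. If none satisfies the last two equations of (3), a separating hyperplane gives a mass-preserving direction with positive derivative. Hence local maximizers at fixed mass are stationary.

The same argument applies to $J$, with the mass free. At a maximizer $\tilde q=sq$ with $s>0$, it gives a function $a$ satisfying (2) and $\int(a-\eta)fq=0$ for every quadratic polynomial $f$. Thus $q$ is a rest point.

*Proof of Corollary 3.3.* By (16), $H$ has a maximizer among Gaussian probability densities, and this maximizer is stationary. By Theorem 3.2, it suffices to show that every stationary point $q$ admits a slope in $(0,1)$. This is clear for the Rényi and Jensen–Shannon profiles, where $0<\gamma'<1$.

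For total variation, slope $0$ implies $q\ge p$ almost everywhere, and hence $q=p$.

Slope $1$ implies that $a=1$ and $q\le p$ almost everywhere on the convex set $\Omega=\{p>0\}$. Take coordinates where $q=\mathcal N(0,I)$. By (3), the barycenter of $q\mathbf 1_\Omega$ is the origin, which is therefore interior to $\Omega$. With $n$ the outer normal, (3) and the divergence theorem give

$$0=\int_\Omega(|x|^2-d)\,q=-\int_{\partial\Omega}(x\cdot n)\,q.$$

Since $x\cdot n>0$ on $\partial\Omega$, this forces $\Omega=\mathbb R^d$. Again $q=p$.

Finally, when $q=p$, the choice $a=1/2$ gives slope $1/2$. ∎

*Proof of Theorem 3.4.* (i) A narrow Gaussian centered in the interior of the support has $\beta>0$. By Theorem 2.1(iv), $\beta(\cdot,p)$ attains its positive maximum, and every maximizer is a rest point.

Conversely, let $q_0$ be a rest point with $\beta(q_0,p)>0$ and threshold $s$. Then $s>0$. Use the total variation profile, and put $H_0=H(sq_0)=\eta s+\beta(q_0,p)$. The scaled Gaussian $sq_0$ is stationary with slope $\sigma=\eta s/H_0\in(0,1)$. For any $\tilde q$ of mass $sz$, Theorem 3.2 gives

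$$J(\tilde q)\le H_0(z^\sigma-\sigma z)\le H_0(1-\sigma)=J(sq_0).$$

Equality requires $z=1$, and then $\tilde q=sq_0$. So $q_0$ is the unique maximizer of $\beta$, and hence the unique rest point with $\beta>0$.

A flow with $\beta(q_0,p)>0$ stays in a compact set. By Lemma A.1, all velocities are bounded away from zero on the part of this set where $\beta\le\max\beta-\zeta$, for any $\zeta>0$. By Theorem 2.1(iii), the flow leaves that part in finite time and never returns. It therefore converges to $q^*(p)$.

(ii) Let $\tilde q=sq^*$ maximize $J$. If $s\ge1$, then $\mathrm{TV}(q^*,p)\le\int(\tilde q-p)_+$. If $s\le1$, then $\mathrm{TV}(q^*,p)\le\int(p-\tilde q)_+$. In both cases, for every Gaussian $q$,

$$\min(\eta,1-\eta)\,\mathrm{TV}(q^*,p)\le\mathcal E(\tilde q)\le\mathcal E(q)=\mathrm{TV}(q,p).$$

(iii) Take coordinates where $q^*=\mathcal N(0,I)$. Fix $x_0$ with $p(x_0)>0$, and put $\Delta=\log(p(x_0)/\tilde q(0))$. For $0<t<1$, define a scaled Gaussian by

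$$\tilde q_t\big((1-t)x+tx_0\big)=e^{t\Delta}\,\tilde q(x).$$

Let $h=\min(\tilde q,p)$, so that $h\le\tilde q(0)$. Log-concavity gives

$$p\big((1-t)x+tx_0\big)\ge h(x)^{1-t}p(x_0)^t\ge e^{t\Delta}h(x).$$

Hence $J(\tilde q_t)\ge(1-t)^de^{t\Delta}J(\tilde q)$. Since $\tilde q$ is optimal and $J(\tilde q)>0$, letting $t\to0$ gives $\Delta\le d$. Thus $\log\tilde q(0)\ge\sup\log p-d$.

Let $a$ be a selection with zero velocity. The probability measure $\nu=aq^*/\eta$ has mean zero and covariance $I$, and $p\ge\tilde q$ holds $\nu$-almost everywhere. Jensen's inequality gives

$$\log p(0)\ge\nu(\log\tilde q)=\log\tilde q(0)-d/2.$$

This proves the first bound.

Each one-dimensional marginal of $\nu$ is centered and has density at most $1/\eta$. So $\nu((e\cdot x)_+)\ge\eta/8$ for every unit vector $e$. Choose $R=R(d,\eta)$ with $\nu(|x|\mathbf 1_{|x|>R})\le\eta/16$. The convex set $\{\log p\ge\log\tilde q(0)-R^2/2\}$ then has support function at least $\eta/16$ in every direction. It thus contains the ball of radius $\eta/32$ around the origin. By concavity, for $|x|\le\eta/32$,

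$$\log p(x)\ge\log\tilde q(0)-\frac d2-\frac{16R^2}{\eta}|x|.$$

Taking $r=\min\{\eta/32,\ \eta d/(32R^2)\}$ proves the second bound. ∎

## E Proof of Theorem 4.1

For log-concave $p$, write $\beta^*(p)=\beta(q^*(p),p)$. By (5), $\beta^*$ is continuous in $L^1$. By uniqueness and Theorem 2.1(iv), so is $q^*$. Affine invariance and (F3) show that $b^*=\inf_p\beta^*(p)$ is positive and depends only on $(d,\eta)$.

### E.1 Uniform convergence of the flow

**Lemma E.1.** *For $b>0$, the set $\mathcal K_b$ of log-concave densities $p$ with $\beta(\mathcal N(0,I),p)\ge b$ is compact in $L^1$. For $\varepsilon>0$, there is $\tau=\tau(d,\eta,b,\varepsilon)$ with the following property. Every FS flow with a log-concave target $p$ and $\beta(q_0,p)\ge b$ satisfies $\mathrm{TV}(q_t,q^*(p))\le\varepsilon/2$ for $t\ge\tau$.*

*Proof.* If $p\in\mathcal K_b$, every set $E$ of standard Gaussian measure at most $\eta$ satisfies $p(E^c)\ge b$. Taking for $E$ the complement of a large ball, we see that $p$ gives mass at least $b$ to a fixed ball. By (F2), this bounds its covariance from above, and Chebyshev's inequality then bounds its mean.

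Taking for $E$ a slab of width $\eta$ around the mean of $p$ shows that every directional variance is at least $b\eta^2/4$. Compactness follows from (F3) and (5).

By affine invariance, we can examine each point of a flow in coordinates where it is $q=\mathcal N(0,I)$. The target then lies in $\mathcal K_b$. By compactness, uniqueness and continuity of $q^*$, there is $\zeta>0$ such that

$$\beta(q,p)\ge\beta^*(p)-\zeta\quad\Longrightarrow\quad\mathrm{TV}(q,q^*(p))\le\varepsilon/2.$$

On the compact subset of $\mathcal K_b$ where $\beta(q,p)\le\beta^*(p)-\zeta$, all velocities have norm at least some $v_0>0$, by Lemma A.1 and Theorem 3.4(i). By Theorem 2.1(iii), the flow spends time at most $\log(1/b)/(\eta v_0^2)$ there. ∎

### E.2 Perturbed discrete steps

Decreasing $b$ and $\varepsilon$ if necessary, assume that $b\le b^*/2$ and $\varepsilon\le\eta b^*/4$. By (5), $\mathrm{TV}(q,q^*(p))\le\varepsilon$ then implies $\beta(q,p)\ge b$. Assume also that $\varepsilon$ is small enough, in terms of $(d,\eta)$, that the mean of any such $q$ lies in the ellipsoid of Theorem 3.4(iii). It remains to prove the total variation bound.

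Call a step of (1) from $q_t$ *$\delta_0$-accurate for $p_t$* if there are a measurable $\hat p_t\ge0$ and a selection $a$ for $(q_t,\hat p_t)$ such that

$$q_t\big(|\hat p_t-p_t|>\delta_0\,q_t\big)\le\delta_0,\qquad\big\|(\hat m,\hat P-\Sigma_t)-v_a\big\|\le\delta_0.\tag{19}$$

**Lemma E.2.** *There is $\delta_0=\delta_0(d,\eta,b,\varepsilon)\in(0,1)$ with the following property. Let $\rho\le\delta_0$. Let $p_t$ be log-concave densities with $\|p_{t+1}-p_t\|_1\le\delta_0\rho$ and $\beta(q_0,p_0)\ge b$. If steps $0,\dots,T-1$ are $\delta_0$-accurate, then $\beta(q_t,p_t)\ge b/2$ for all $t\le T$, and $\mathrm{TV}(q_t,q^*(p_t))\le\varepsilon$ for $\tau/\rho\le t\le T$.*

*Proof.* In whitened coordinates, velocities are bounded in terms of $(d,\eta)$. So, for small $\delta_0$, accurate steps preserve positive definiteness.

Put $N=\lceil\tau/\rho\rceil$, with $\tau>0$ as in Lemma E.1. It suffices to prove the claim for $t\le2N$, because the conclusion at time $N$ restores the hypothesis $\beta\ge b$, and we can restart.

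Suppose that this fails for a sequence of examples with $\delta_0\to0$. Normalize $q_0=\mathcal N(0,I)$, and stop each example at its first failure. Along a subsequence, $p_0$ converges in $L^1$ to some $p\in\mathcal K_b$. All $p_t$ with $t\le2N$ converge to the same $p$, uniformly in $t$.

Before the failure, the iterates eventually lie in the compact set $\{\beta(\cdot,p)\ge b/3\}$. There, (1) gives

$$\theta_{t+1}-\theta_t=\rho\,(\hat m,\hat P-\Sigma_t)+O(\rho^2).$$

By (19) and Lemma A.1, the pairs $(\theta_t,(\theta_{t+1}-\theta_t)/\rho)$ approach the graph of the velocity map of $p$, uniformly in $t$.

Interpolate linearly with time step $\rho$. The resulting curves are uniformly Lipschitz on intervals of length at most $2\tau+2$. Along a subsequence, they converge uniformly, and their derivatives converge weakly. The velocity map is upper semicontinuous with convex compact values. By the convergence theorem for differential inclusions (Aubin and Cellina, 1984, Section 1.4), the limit is an FS flow for $p$.

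This flow keeps $\beta\ge b$, and it is within $\varepsilon/2$ of $q^*(p)$ from time $\tau$ on. By continuity of $\beta$ and $q^*$, neither conclusion can fail at the stopping times. This is a contradiction. ∎

### E.3 Accuracy of the algorithm

Take $\delta=\min(\delta_0^2,\delta_0/\sqrt d)$. By (F4), the derivative of a log-concave Gibbs density with respect to $\log\omega$ has $L^1$ norm at most $\sqrt d$. The schedule therefore gives $\|p_{k,t+1}-p_{k,t}\|_1\le\delta_0\rho$.

**Sampling error.** Condition on the past, and suppose that the samples are ranked by $\hat p_t/q_t$. Break ties with independent uniform labels. Each sample then has a population rank $W_i$, uniform on $[0,1]$, where small ranks are better. The function $a(x)=\mathbb P(W_i\le\eta\mid x_i=x)$ is a selection for $(q_t,\hat p_t)$.

Let $z_i$ be the whitened samples, $Y_i=(z_i,z_iz_i^T)$, and $B'=\#\{i:W_i\le\eta\}$. The kept set and $\{i:W_i\le\eta\}$ are nested. So, for every $R>0$,

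$$\Big|\frac1B\sum_{\text{kept}}Y_i-\frac1B\sum_{W_i\le\eta}Y_i\Big|\le R\,\frac{|B'-B_0|}B+\frac1B\sum_{i=1}^B(|Y_i|-R)_+.$$

Choose $R$ so that $\mathbb E(|Y_i|-R)_+$ is small compared with $\eta\delta_0$. The variables $Y_i\mathbf 1_{W_i\le\eta}$, $(|Y_i|-R)_+$ and $\mathbf 1_{W_i\le\eta}$ are sub-exponential, with parameters depending only on $d$. Bernstein's inequality gives the second condition in (19), except with probability at most $Ce^{-B/C}$. This bound does not depend on $\hat p_t$.

A union bound covers all components and iterations. It remains to check the first condition in (19).

**Setting (a).** Take $\hat p_t=g_{\omega_t}$. Markov's inequality gives the condition, since $\|\hat p_t-p_{1,t}\|_1\le\delta_0^2$.

**Setting (b).** We argue by induction on $t$, and drop $t$ from the notation. Assume that $\beta(q_j,p_j)\ge b/2$ for all $j$. Let $r_k=\pi_kq_k/q_\Lambda$. Component $k$ ranks its samples by $\hat p_k/q_k$, where

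$$\hat p_k=\frac{r_k\,e^{\ell/\omega}}{\int_{U_k}e^{\ell/\omega}}.$$

On $U_k$, this equals $r_kp_k$.

As $\omega\to0$, the density $p_j$ concentrates at $\xi_j$. For any $r>0$ and all sufficiently small $\omega$, it gives mass less than $b/2$ to the complement of the ball of radius $r$ around $\xi_j$. The assumption on $\beta$ then forces $q_j$ to give that ball mass greater than $\eta$. Hence the standard deviations of $q_j$, and the distance from its mean to $\xi_j$, are $O(r)$.

It follows that $\iota=\max_jq_j(U_j^c)$ is as small as we wish once $\omega_0$ is small enough. Since the balls are disjoint,

$$\int(1-r_k)\,q_k\le q_k(U_k^c)+\frac1{\pi_k}\sum_{j\ne k}\pi_j\,q_j(U_k)\le\Big(1+\frac1{\pi_{\min}}\Big)\iota.$$

Two applications of Markov's inequality give

$$\begin{aligned}q_k\big(|\hat p_k-p_k|>\delta_0q_k\big)&\le\iota+q_k\big(p_k/q_k>3/\delta_0\big)+q_k\big(1-r_k>\delta_0^2/3\big)\\&\le\iota+\frac{\delta_0}3+\frac{3(1+1/\pi_{\min})}{\delta_0^2}\,\iota.\end{aligned}$$

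This is at most $\delta_0$ when $\omega_0$ is small enough. The current step is therefore accurate for every component. Lemma E.2 restores the induction hypothesis at the next iteration and gives the total variation bound. Theorem 3.4(iii) then gives the bound on the objective values. ∎
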